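# The Annealed Elastic Net: Tour Length Guarantees for CCCP

Claude

*Autonomous unpublished manuscript*

## Abstract

The elastic net is a deterministic annealing algorithm for the Travelling Salesman Problem whose updates are an instance of the Concave-Convex Procedure (CCCP). CCCP guarantees that an energy decreases, but says nothing about the resulting tour. We prove bounds on the tour. For any $N$ cities in the unit cube of fixed dimension $n\ge2$, the elastic net with an explicit annealing schedule and $O(N^{2+2/n})$ nodes gives a tour of length $O(N^{1-1/n})$. This is the optimal worst-case order, and it implies a constant expected approximation ratio for independent cities with bounded densities. If the cities are instead presented from coarse to fine, a net with polynomially many nodes comes within a factor $O(\log N)$ of the optimum on every instance in fixed dimension. Both bounds hold whichever local minimum each stage descends to. CCCP, with small nudges at unstable points, attains them in polynomially many updates in exact arithmetic.

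## 1 Introduction

This paper proves that annealing the elastic net energy, with a suitable schedule and enough nodes, produces short travelling salesman tours. The elastic net (Durbin and Willshaw 1987) is a ring of nodes joined by springs and attracted to the cities. Like the network of Hopfield and Tank (1985), it replaces a combinatorial search by descent on a smooth energy. Yuille and Rangarajan (2003) showed that its alternating updates, and many other mean field algorithms, are instances of CCCP and therefore decrease their energies. This leaves open the question for which these algorithms were designed. The energies have many local minima, so does annealing lead to a good one?

Earlier analyses concern particular states of the net. Durbin, Szeliski and Yuille (1989) found when a collapsed net becomes unstable and related low temperature minima to tours. Simmen (1991) found parameter settings which leave cities unvisited. Stability has also been studied for clustering without springs (Rose, Gurewitz and Fox 1990) and for principal curves (Duchamp and Stuetzle 1996, Kirov and Slepčev 2017). The evidence about annealed tours is experimental (Johnson and McGeoch 1997). Recent guarantees for learned heuristics depend on the accuracy of a supplied prediction (Eliáš, Grandoni, Polak and Vercesi 2026). We know of no earlier nontrivial bound on the tour reached by the elastic net.

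We first treat the usual energy, with all cities present throughout. On every instance in the unit cube of fixed dimension $n\ge2$, the annealed tour has length $O(N^{1-1/n})$. Next we present the cities from coarse to fine and obtain an approximation ratio $O(\log N)$. These match the two classical guarantees for 2-opt local search (Chandra, Karloff and Tovey 1999), although our algorithm never examines a tour until it stops. They do not compete with combinatorial approximation schemes (Arora 1998). Our schedules differ from Durbin and Willshaw's, and we use polynomially many nodes where they use a linear number.

The main step is a statement about all stable nets. Cities far from the net make it buckle, unless they are attached to short arcs. A packing argument limits the contribution of such arcs. Hence a stable net is close to the cities, and cooling releases too little energy to make it much longer.

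Section (2) defines the algorithm and bounds its running time. Section (3) proves that stable nets are close to the cities. Section (4) derives the two bounds on the tour.

## 2 The Elastic Net and CCCP

This section defines the *settled* nets at which a stage of annealing may stop. Theorem 1 shows that CCCP finds one efficiently. Throughout, $n\ge2$ is fixed, and $C$ denotes constants depending only on $n$ which may change from line to line.

Let $x_1,\dots,x_N\in[0,1]^n$ be the cities. A net consists of nodes $y_a\in\mathbb R^n$, indexed by $a$ modulo $M$. Its energy at temperature $T>0$ and stiffness $\mu>0$ is

$$E[y]=-T\sum_i\log Z_i+\mu R[y],\qquad Z_i=\frac1M\sum_a e^{-|x_i-y_a|^2/T},\qquad R[y]=M\sum_a|y_{a+1}-y_a|^2. \tag{1}$$

Both terms of $E$ are nonnegative. Up to an additive constant, this is the energy in Example 4 of Yuille and Rangarajan (2003), with ring springs of strength $\gamma=\mu M$. We write $K=\sqrt T$ and always assume

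$$T\le1,\qquad \mu\le N,\qquad \gamma T\ge C_0N, \tag{2}$$

where $C_0=C_0(n)\ge3$ is fixed in Lemma 1. The last condition asks that there be enough nodes.

To read off a tour, order the cities by the index of their nearest node, breaking ties arbitrarily. Put

$$d_i=\min_a|x_i-y_a|,\qquad D=\sum_i d_i^2.$$

The ring has length at most $\sqrt R$ by Cauchy-Schwarz. Following it, with an excursion to each city, shows that

$$\text{tour length}\le\sqrt R+2\sum_i d_i. \tag{3}$$

Define the soft assignments $S_{ia}=e^{-|x_i-y_a|^2/T}/(MZ_i)$ and the masses $m_a=\sum_iS_{ia}$. The CCCP update $y'=\Psi(y)$ solves

$$m_ay'_a+\gamma(2y'_a-y'_{a-1}-y'_{a+1})=\sum_iS_{ia}x_i. \tag{4}$$

The matrix on the left is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. It maps the all-ones vector to $(m_a)$. Hence the new nodes lie in the convex hull of the cities.

For a displacement $u=(u_a)$, direct differentiation gives $\frac12\frac{d^2}{dt^2}E[y+tu]\big|_{t=0}=B[u]-V[u]$, where

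$$B[u]=\sum_am_a|u_a|^2+\gamma\sum_a|u_{a+1}-u_a|^2,$$

$$V[u]=\frac1T\sum_i\sum_{a,b}S_{ia}S_{ib}\big\{(x_i-y_a)\cdot u_a-(x_i-y_b)\cdot u_b\big\}^2. \tag{5}$$

Let $\mathbf B,\mathbf V$ be the matrices of these forms. The update minimizes the usual EM upper bound on $E$, which is tangent at $y$ and is quadratic with Hessian $2\mathbf B$. Therefore

$$\Psi(y)=y-\tfrac12\mathbf B^{-1}\nabla E,\qquad E[y]-E[\Psi(y)]\ge\tfrac14\nabla E\cdot\mathbf B^{-1}\nabla E. \tag{6}$$

**Definition 1.** *A net is settled if its nodes lie in the unit cube, $\sum_a|\partial E/\partial y_a|\le\mu$, and $V[u]\le2B[u]$ for all $u$.*

Every local minimum is settled. Some stability condition is needed, because the net collapsed at the centroid of the cities is a fixed point of $\Psi$ at every temperature.

We escape such points by perturbation, as is customary in deterministic annealing and as Jin, Ge, Netrapalli, Kakade and Jordan (2017) analyzed for gradient descent. Given a tolerance $\delta$ and a current net $y$, *nudged CCCP* tries the following candidates:

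- the net $\Psi(y)$;
- the nets $\Psi^t(y+\delta e)$, where $e$ is one of the $nM$ coordinate vectors and $1\le t\le\lceil\log_2(1/\delta)\rceil$.

It moves to the first candidate with energy at most $E[y]-\delta^4$ and repeats. It stops when there is no such candidate.

**Theorem 1.** *Assume (2), and let $1/\delta$ be a sufficiently large fixed power of $\Pi=M+N+1/T+1/\mu$. From any net in the unit cube, nudged CCCP in exact arithmetic stops after a number of updates polynomial in $\Pi$. The final net is settled, and its energy is at most the initial energy.*

**Proof.** Write "poly" for a fixed power of $\Pi$ independent of $\delta$. Some $m_a$ is at least $1/M$, so $|u_b|^2\le(2M+2/\mu)B[u]$ for every $b$. Hence $\mathbf B$ and $\mathbf B^{-1}$ have norm at most poly. So do the derivatives of $E$ and $\Psi$ up to third order on $[-1,2]^{nM}$.

The initial energy is at most poly and $E\ge0$, so there are at most $\mathrm{poly}/\delta^4$ moves. At the final net $y$, equation (6) gives $|\nabla E|\le\mathrm{poly}\,\delta^2$. This implies the gradient condition.

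Use the inner product $\langle z,z'\rangle=z\cdot\mathbf Bz'$ at $y$. The operator $G=\mathbf B^{-1}\mathbf V$ is self-adjoint and positive semi-definite. Suppose its largest eigenvalue $\lambda$ exceeds 2. Taylor expansion gives

$$\Psi(y+z)=y+Gz+O\big(\mathrm{poly}\,(\delta^2+\|z\|^2)\big),$$

$$E[y+z]=E[y]+\langle z,(I-G)z\rangle+O\big(\mathrm{poly}\,(\delta^2\|z\|+\|z\|^3)\big).$$

There is a number $P$ with $\lambda\le P\le\mathrm{poly}$, and a coordinate vector $e$ with $\|e\|\le P$, whose component along a unit top eigenvector has size at least $1/P$. Let $t$ be the first integer with $\lambda^t\ge2P^2$. Then $\lambda^t\le2P^3$, and $t$ is in the range tried.

Put $z_s=\Psi^s(y+\delta e)-y$ for $s\le t$. If $\|z_j\|\le4P^4\delta$ for all $j<s$, the first expansion gives $\|z_s-\delta G^se\|\le\mathrm{poly}\,\delta^2$. Since $\|G^se\|\le2P^4$, both estimates hold up to $s=t$ by induction.

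In $\langle G^te,(I-G)G^te\rangle$, the eigenvalues in $[0,1]$ contribute at most $P^2$. The top eigenvalue contributes at most $-4P^2$, and the others contribute negatively. Thus

$$E[y+z_t]\le E[y]-3P^2\delta^2+\mathrm{poly}\,\delta^3\le E[y]-\delta^4,$$

contradicting the stopping rule. ∎

## 3 The Geometry of Settled Nets

This section bounds $D$ for an arbitrary settled net. We need three lemmas, which are combined in Theorem 2. Fix a settled net, assume (2), and put

$$v=2\,(R+TN/\mu+1)^{1/2}. \tag{7}$$

### 3.1 The spacing of the nodes

A net in equilibrium obeys a discrete form of Newton's equation, with the node index as time. The first lemma uses the corresponding conservation of energy.

**Lemma 1.** *If $C_0$ is large enough, then:*

*(i) $\frac12\le S_{i,a+1}/S_{ia}\le2$ for all $i,a$;*

*(ii) $|y_{a+1}-y_a|\le v/M$ for all $a$;*

*(iii) $Mm_a\le3\mu v^2/T$ for all $a$.*

**Proof.** Let $\Delta_a=y_{a+1}-y_a$, $h=\max_a|\Delta_a|$ and $g_a=\partial E/\partial y_a$. Holding the $Z_i$ fixed, define $\Phi(z)=\sum_ie^{-|x_i-z|^2/T}/(MZ_i)$. Then $\Phi(y_a)=m_a$ and

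$$2\gamma(\Delta_a-\Delta_{a-1})=-T\nabla\Phi(y_a)-g_a. \tag{8}$$

We have $T|\nabla\Phi(y_a)|\le2\sqrt n\,m_a$, $\sum_am_a=N$ and $\sum_a|g_a|\le N$. Since the $\Delta_a$ sum to zero,

$$h\le\sum_a|\Delta_a-\Delta_{a-1}|\le CN/\gamma\le CT/C_0.$$

For large $C_0$, each function $|x_i-z|^2$ therefore varies by at most $T\log2$ along an edge. This proves (i). It also gives $\|\nabla^2\Phi\|\le Cm_a/T^2$ on the two edges at $y_a$.

Put $H_a=2\gamma|\Delta_a|^2+T(m_a+m_{a+1})$. Take the scalar product of (8) with $\Delta_a+\Delta_{a-1}$ and apply Taylor's theorem to $\Phi$. This gives

$$|H_a-H_{a-1}|\le Ch^2m_a/T+2h|g_a|.$$

For large $C_0$ these errors sum to at most $\gamma h^2+2h\mu$. The mean of the $H_a$ is $2(\mu R+TN)/M$. Hence

$$2(Mh)^2\le\frac M\mu\max_aH_a\le2(R+TN/\mu)+(Mh)^2+2Mh.$$

Using $2Mh\le(Mh)^2/2+2$ gives $Mh\le v$, which is (ii). The right hand side is then at most $3v^2$, and $Tm_a\le H_a$ gives (iii). ∎

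We record one consequence. Let $x$ be any point, at distance $d$ from its nearest node, and let $0<r\le1$. By (ii), at least $Mr/v$ nodes lie within distance $r$ of that node. So, for every temperature $T'>0$,

$$\frac1M\sum_ae^{-|x-y_a|^2/T'}\ge\frac rv\,e^{-(d+r)^2/T'}. \tag{9}$$

### 3.2 Windows and buckling

Give node $a$ the load $w_a=\sum_id_i^2S_{ia}$, so that $\sum_aw_a=D$. For a set $J$ of consecutive nodes, let $w(J)$ and $S_i(J)$ denote the sums over $J$. Put $\Theta=12n\gamma T$.

Scan the nodes $1,\dots,M$ and cut them into *windows*, closing the current window $J$ as soon as $|J|\,w(J)\ge\Theta$. This produces full windows $J_1,\dots,J_p$, where possibly $p=0$, and at most one leftover window.

A full window has at least two nodes, because $w_a\le nN<\Theta$. Adding its last node at most doubles its size and, by Lemma 1(i), at most triples its load. So every window satisfies

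$$|J|\,w(J)\le6\Theta. \tag{10}$$

Call a window *pinned* if $S_i(J)\ge1/8$ for some city $i$, and choose one such city as its *owner*. Call a city *free* if $S_i(J)<1/8$ for every window. Define

$$\ell_J=v|J|/M,\qquad \Sigma=\sum_{J\text{ pinned}}T/\ell_J.$$

By Lemma 1(ii), $\ell_J$ bounds the diameter of the nodes in $J$.

**Lemma 2.** *$D\le4nTN+C\mu v\,\Sigma$.*

**Proof.** Let $D_f$ be the contribution of the free cities to $D$. By (10), the other cities contribute at most

$$8\sum_{J\text{ pinned}}w(J)\le48\,\Theta\sum_{J\text{ pinned}}\frac1{|J|}\le C\mu v\,\Sigma.$$

It suffices to prove $D_f\le2nTN+D/2$. We may assume that a free city exists, and then $p\ge8$.

Let $f_1,\dots,f_p$ be an orthonormal basis of $\mathbb R^p$, with $f_{p+1}=f_1$. Number the nodes of $J_s$ by $j=0,\dots,|J_s|-1$, and assign them the unit vectors

$$\zeta_a=\cos\frac{\pi j}{2|J_s|}\,f_s+\sin\frac{\pi j}{2|J_s|}\,f_{s+1}.$$

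On the leftover window set $\zeta_a=f_1$. Summing around the ring,

$$\sum_a|\zeta_{a+1}-\zeta_a|^2\le\sum_s\frac3{|J_s|}\le\frac{3D}\Theta.$$

Consider the $np$ displacements $u_a=(\zeta_a\cdot f_s)e_l$, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Summing (5) over them gives

$$\sum_uB[u]\le nN+\frac D{4T},\qquad \sum_uV[u]=\frac1T\sum_i\sum_{a,b}S_{ia}S_{ib}\big|(x_i-y_a)\otimes\zeta_a-(x_i-y_b)\otimes\zeta_b\big|^2.$$

When $\zeta_a\perp\zeta_b$, the squared norm is at least $2d_i^2$. For each $a$, the nodes $b$ with $\zeta_a\cdot\zeta_b\ne0$ lie in at most four windows. These hold less than half the assignment of a free city. Therefore $\sum_uV[u]\ge D_f/T$, and $V\le2B$ gives the required bound. ∎

### 3.3 Packing the pinned windows

Cities can own different windows only if they prefer different parts of the net. We turn this preference into a separation in space.

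**Lemma 3.** *$\Sigma\le C\sum_i(d_i+K)$ and $\Sigma\le CK^{1-n}$.*

**Proof.** *Step 1: the size of a window.* Let $i$ own $J$, and put $\rho=T/(d_i+K)\le K$. Then $(d_i+\rho)^2\le d_i^2+2T$, so (9) gives

$$Z_i\ge e^{-2}(\rho/v)\,e^{-d_i^2/T}. \tag{11}$$

Hence $1/8\le S_i(J)\le e^2\ell_J/\rho$, and so $64\ell_J/\rho\ge1$. Define the *class* of $J$ to be the integer $\kappa\ge1$ with $2^{\kappa-1}\le64\ell_J/\rho<2^\kappa$. Then

$$T/\ell_J\le2^{7-\kappa}(d_i+K). \tag{12}$$

A city owns at most eight windows, so (12) proves the first claim.

*Step 2: the centre of a window.* Let $q_a=S_{ia}/S_i(J)$ for $a\in J$, and let $b_J=\sum_{a\in J}q_ay_a$. The entropy of $q$ is at most $\log|J|$, which says that

$$\frac1T\sum_{a\in J}q_a|x_i-y_a|^2+\log\{MZ_iS_i(J)\}\le\log|J|.$$

Together with (11) and Jensen's inequality, this gives

$$|x_i-b_J|^2\le d_i^2+T\log(8e^2\ell_J/\rho)\le d_i^2+\kappa T. \tag{13}$$

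If $\ell_J\le K$, then $\sum_aq_a|y_a-b_J|^2\le T$. In that case every city $j$ satisfies

$$|x_j-b_J|^2\ge d_j^2-T. \tag{14}$$

*Step 3: separation.* Draw an arrow from a pinned window to each other pinned window on which its owner has assignment at least $1/64$. The out-degrees are at most 64, so every subgraph has a vertex of degree at most 128. We can therefore colour the windows with 129 colours so that no arrow joins windows of the same colour. It suffices to treat one colour.

Let $J\ne J'$ have this colour, with owners $i,j$ and centres $b,b'$. By Jensen's inequality,

$$\sum_{a\in J}q_a\log\frac{S_{ia}}{S_{ja}}\ge\log\frac{S_i(J)}{S_j(J)}\ge\log8>2.$$

The same holds with $(J,i)$ and $(J',j)$ exchanged. Now $\log(S_{ia}/S_{ja})$ equals $2(x_i-x_j)\cdot y_a/T$ plus a term independent of $a$. Adding the two inequalities cancels that term and gives

$$(x_i-x_j)\cdot(b-b')\ge2T. \tag{15}$$

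Since $|\xi+\eta|^2\ge4\,\xi\cdot\eta$, the midpoints $(x_i+b)/2$ and $(x_j+b')/2$ are at least $K$ apart. They lie in the unit cube, so there are at most $CK^{-n}$ windows of this colour.

A window with $\ell_J>K$, or whose owner has $d_i\le2K$, contributes at most $CK$ to $\Sigma$. Such windows contribute $CK^{1-n}$ in total, and we discard them.

*Step 4: disjoint tubes.* Fix a class $\kappa$ and put $\tau=1/(2\kappa+2)\le1/4$. To each remaining window of this class attach the segment

$$\{(1-t)x_i+tb_J:\ \tau/2\le t\le\tau\}.$$

By (14) and $d_i>2K$, its length is at least $\tau d_i/4$. We claim that two such segments are at least $\sqrt\tau K$ apart.

In the notation of Step 3, let $s=|b-b'|>0$ and $F(z)=|z-b'|^2-|z-b|^2$. This function is affine, with gradient of norm $2s$. Put $\alpha=F(x_i)$ and $\alpha'=-F(x_j)$. Equations (13) and (14) give $\alpha,\alpha'\ge-(\kappa+1)T$, while (15) gives $\alpha+\alpha'\ge4T$. For points $z,z'$ on the two segments, with parameters $t,t'$, we obtain

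$$\begin{aligned}F(z)-F(z')&=(1-t)\alpha+(1-t')\alpha'+(t+t')s^2\\&\ge(1-\tau)(\alpha+\alpha')-\tau(\kappa+1)T+\tau s^2\\&\ge T+\tau s^2\ \ge\ 2s\sqrt\tau K.\end{aligned}$$

This proves the claim.

The open cylinders of radius $\sqrt\tau K/2$ about the segments are therefore disjoint, and they lie in $[-1,2]^n$. Comparing volumes, the distances $d_i$ of their owners sum to at most $C(\kappa+1)^{(n+1)/2}K^{1-n}$. By (12), the remaining windows contribute at most

$$CK^{1-n}\sum_{\kappa\ge1}2^{-\kappa}(\kappa+1)^{(n+1)/2}\le CK^{1-n}.\qquad∎$$

**Theorem 2.** *For cities in the unit cube and parameters satisfying (2), every settled net satisfies*

$$D\le C\big(TN+\mu vK^{1-n}\big) \tag{16}$$

*and*

$$D\le C\Big(TN+\mu v\sum_i(d_i+K)\Big), \tag{17}$$

*where $v$ is given by (7).*

**Proof.** Insert the two bounds of Lemma 3 into Lemma 2. ∎

## 4 Annealing and the Length of the Tour

This section applies Theorem 2 along two annealing schedules. We use only the following properties of the descent.

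**Definition 2.** *Let $E_0,\dots,E_{k_*}$ be energies of the form (1) with the same $M$. An annealing run starts from a net $y^{-1}$ in the unit cube with $R\le1$, such as a point or a small evenly spaced circle. At stage $k$ it moves to any net $y^k$ which is settled for $E_k$ and satisfies $E_k[y^k]\le E_k[y^{k-1}]$. Its output is the tour read from $y^{k_*}$.*

We write $R_k=R[y^k]$ and assume $N\ge3$.

### 4.1 Annealing with all the cities

The first schedule is

$$K_k=2^{-k},\qquad T_k=K_k^2,\qquad \mu_k=NT_k^{\,n}, \tag{18}$$

ending at the first $k_*$ with $K_{k_*}\le N^{-1/n}$. Condition (2) holds at every stage if $M\ge4^{n+1}C_0N^{2+2/n}$.

We must bound the energy which becomes available when the temperature is divided by four. For a fixed $T$, define

$$\phi_\beta[z]=-\sum_i\log\Big(\frac1M\sum_ae^{-\beta|x_i-z_a|^2/T}\Big).$$

The first term of the energy at temperature $T/4$ is $(T/4)\phi_4$.

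**Lemma 4.** *Assume (2), and let $y$ be settled at temperature $T$. Then every net $z$ satisfies*

$$\phi_4[y]-\phi_4[z]\le CN+\frac{14D}T+7N\log\frac{3\mu v^2}{TN},$$

*where $D$ and $v$ refer to $y$.*

**Proof.** Partition space into grid cubes of side $K$. Let $N_Q$ count the cities in an occupied cube $Q$, let $Q(i)$ contain $x_i$, and put $\mathcal H=\sum_QN_Q\log(N/N_Q)$.

For any net $z$ and any $\beta\ge1/2$, Jensen's inequality gives

$$\frac{\mathcal H-\phi_\beta[z]}N\le\log\Big(\frac1M\sum_a\sum_i\frac{e^{-\beta|x_i-z_a|^2/T}}{N_{Q(i)}}\Big)\le C. \tag{19}$$

The last step holds because the inner sum is at most $\sum_Qe^{-\operatorname{dist}(z_a,Q)^2/(2T)}\le C$.

For an upper bound at $y$, fix $Q$ and choose the node $a$ nearest to the set of cities in $Q$. Then $|x_i-y_a|\le d_i+\sqrt nK$ for all these cities. We have

$$-\log Z_i=\log(MS_{ia})+|x_i-y_a|^2/T,$$

and $\sum_{i\in Q}MS_{ia}\le3\mu v^2/T$ by Lemma 1(iii). Applying Jensen's inequality in each cube and summing gives

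$$\phi_1[y]-\mathcal H\le N\log\frac{3\mu v^2}{TN}+\frac{2D}T+2nN. \tag{20}$$

Finally, $\phi_\beta[y]$ is concave in $\beta$, so $\phi_4[y]\le7\phi_1[y]-6\phi_{1/2}[y]$. Bound $\phi_1[y]$ by (20), and bound $\phi_{1/2}[y]$ and $\phi_4[z]$ by (19). The terms in $\mathcal H$ cancel. ∎

**Theorem 3.** *Fix $n\ge2$, take any $N$ cities in $[0,1]^n$, and let $M=\lceil4^{n+1}C_0N^{2+2/n}\rceil$. Every annealing run with schedule (18) outputs a tour of length at most $CN^{1-1/n}$. Nudged CCCP performs such a run with a number of updates polynomial in $N$.*

**Proof.** Put $\Lambda_k=K_k^{1-n}\ge1$ and $\sigma_k=R_k/\Lambda_k^2$. The schedule satisfies $\mu_k\Lambda_k^2=T_kN$. At stage $k$, equations (7) and (16) therefore give

$$v\le2\Lambda_k\sqrt{\sigma_k+2},\qquad D\le CT_kN\sqrt{\sigma_k+2}. \tag{21}$$

The descent condition at stage $k+1$, followed by Lemma 4 and (21), gives

$$\mu_{k+1}(R_{k+1}-R_k)\le T_{k+1}\big(\phi_4[y^k]-\phi_4[y^{k+1}]\big)\le CT_{k+1}N\sqrt{\sigma_k+2}.$$

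Divide by $\mu_{k+1}\Lambda_{k+1}^2=T_{k+1}N$. Since $\Lambda_{k+1}\ge2\Lambda_k$,

$$\sigma_{k+1}\le\tfrac14\sigma_k+C\sqrt{\sigma_k+2}\le\tfrac12\sigma_k+C.$$

Initially $NR_0\le E_0[y^{-1}]\le(n+1)N$. Hence $\sigma_k\le C$ at every stage.

At the last stage $N^{-1/n}/2<K\le N^{-1/n}$, $\sqrt R\le CK^{1-n}$ and $D\le CK^2N$. By (3), the tour has length at most

$$\sqrt R+2\sqrt{ND}\le CK^{1-n}+CNK\le CN^{1-1/n}.$$

There are $O(\log N)$ stages, and in each of them $\Pi$ is polynomial in $N$. Theorem 1 gives the bound on the updates. ∎

The order $N^{1-1/n}$ cannot be improved, because every tour of a regular grid has at least this order of length.

**Example 1.** *Suppose the cities are independent, with possibly different densities on $[0,1]^n$, all bounded by $\varphi$. This is the perturbation model of Englert, Röglin and Vöcking (2014). Then the tour in Theorem 3 has expected approximation ratio at most $C\varphi^{1/n}$. In particular, the expected ratio is bounded for uniformly random cities.*

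**Discussion.** A given city has another within distance $s$ with probability at most $CN\varphi s^n$. By Markov's inequality, this happens for more than half the cities with probability at most $CN\varphi s^n$. Otherwise every tour has length at least $Ns/2$. Taking $s$ proportional to $N^{-1/n}/t$, Theorem 3 shows that the ratio exceeds $t$ with probability at most $\min(1,C\varphi t^{-n})$. Integrating over $t$ proves the claim.

### 4.2 Annealing from coarse to fine

We now compare the tour with the optimal length $L^*$ on every instance. The energy keeps the form (1), but a cluster of cities is represented by one of its members until the annealing reaches the scale of the cluster.

Assume the cities do not all coincide. Translate and rescale them so that the unit cube is a smallest enclosing axis-parallel cube. Then $L^*\ge2$.

Put $r_k=2^{-k}$ and $k_*=\lceil2\log_2N\rceil$. Choose nested sets of cities $X_0\subseteq X_1\subseteq\cdots$, where $X_k$ is maximal subject to having pairwise distances at least $r_k$. Write $N_k=|X_k|$. Every city is within $r_k$ of $X_k$, and

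$$r_kN_k\le L^*. \tag{22}$$

This is immediate if $N_k=1$, and otherwise follows by shortcutting an optimal tour to $X_k$.

At stage $k$ the energy includes only the cities in $X_k$, with parameters

$$T_k=\frac{r_k^2}{\log N},\qquad \mu_k=\frac{r_k}{\Lambda_k},\qquad \Lambda_k=A\sum_{j\le k}r_jN_j, \tag{23}$$

where $A\ge n+1$ is a constant. Since $\Lambda_k\le2AN$ and $r_k\ge1/(2N^2)$, a value of $M$ polynomial in $N$ satisfies (2) at every stage, with $N_k$ in place of $N$. The final tour orders all $N$ cities by their nearest nodes.

**Theorem 4.** *Fix $n\ge2$, let $A=A(n)$ be sufficiently large, and let $M$ satisfy (2) at every stage. For any $N$ cities normalized as above, every annealing run with the sets $X_k$ and schedule (23) outputs a tour of length at most*

$$C\sum_{k\le k_*}r_kN_k\le CL^*\log N.$$

*With $M$ polynomial in $N$, nudged CCCP performs such a run with polynomially many updates.*

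**Proof.** We prove $R_k\le\Lambda_k^2$ by induction. Until $A$ is chosen, the constants $C$ are independent of $A$.

Initially $\mu_0R_0\le nN_0+\mu_0$, so $R_0\le(n+1)N_0\Lambda_0\le\Lambda_0^2$.

Suppose $R_k\le\Lambda_k^2$. We have $T_kN_k/\mu_k\le r_kN_k\Lambda_k\le\Lambda_k^2$. Hence $v\le4\Lambda_k$ and $\mu_kv\le4r_k$. Equation (17) gives $D\le C(r_k^2N_k+r_k\sqrt{N_kD})$, and therefore

$$D=\sum_{i\in X_k}d_i^2\le Cr_k^2N_k. \tag{24}$$

Assign each city of $X_{k+1}$ to a city of $X_k$ within distance $r_k$. By comparing volumes, at most $5^n$ are assigned to any one city. The distances to the same net $y^k$ thus satisfy

$$\sum_{i\in X_{k+1}}d_i^2\le Cr_{k+1}^2N_{k+1}.$$

Apply (9) to $y^k$ at temperature $T_{k+1}$, with $r=K_{k+1}=\sqrt{T_{k+1}}$. Since $v/K_{k+1}\le16AN^4$, city $i$ contributes to $E_{k+1}[y^k]$ at most

$$(d_i+K_{k+1})^2+T_{k+1}\log(16AN^4)\le2d_i^2+C\log(16A)\,r_{k+1}^2.$$

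The first term of the energy is nonnegative, so the descent condition gives

$$R_{k+1}\le R_k+C\log(16A)\,r_{k+1}N_{k+1}\Lambda_{k+1}.$$

Choose $A$ so that $A\ge C\log(16A)$. Then

$$R_{k+1}\le\Lambda_k^2+(\Lambda_{k+1}-\Lambda_k)\Lambda_{k+1}\le\Lambda_{k+1}^2,$$

which completes the induction.

At the last stage $r_{k_*}\le N^{-2}$. Every city is within $r_{k_*}$ of $X_{k_*}$, so (24) puts every city within $Cr_{k_*}\sqrt N\le C/N$ of a node. By (3), the tour has length at most $\Lambda_{k_*}+C$. The length bounds follow from (22) and $r_0N_0\ge1$. The bound on the updates follows from Theorem 1. ∎

## 5 Conclusion

The descent property of CCCP, combined with a weak stability condition and a suitable schedule, controls the quality of the elastic net's answer. In fixed dimension and with polynomially many nodes, the usual energy gives tours of the optimal worst-case order in the unit cube. Presenting the cities from coarse to fine gives a logarithmic approximation ratio. Neither proof follows a branch of minima through its bifurcations, so both allow the net to jump at a phase transition.

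Several ingredients are adapted from other work. Lemma 2 can be seen as a form of the cluster splitting criterion of Rose, Gurewitz and Fox (1990) which allows for springs. Its windows are a stopping-time partition of the kind introduced by Birman and Solomyak (1967) and since used to count eigenvalues. The passage from (15) to separated midpoints is Minty's (1962) device for monotone maps. The sum over scales in Theorem 4 parallels the logarithmic bound for insertion heuristics (Rosenkrantz, Stearns and Lewis 1977).

Our constants and polynomial exponents are large and have not been optimized. We have not proved a guarantee for a linear number of nodes, or for Durbin and Willshaw's schedule $\gamma\propto\sqrt T$. We also do not know whether the logarithm in Theorem 4 can be removed, or whether that ratio can be attained with all cities present throughout.
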